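\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\DN}{\mathrm{DN}}
\newcommand{\UP}{\mathrm{UP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Limits of local sampling for frequency sparse signals\\ on simplicial complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the subspace methods of Emmrich, Juhnke-Kubitzke and Kunis for signals on the $k$-faces of a simplicial complex can be improved. For almost all weights, we determine the rank of every submatrix of the eigenvector matrix of the Hodge Laplacian, the kernel being included or omitted as a whole. For signals with a harmonic part and up to $p$ down and $q$ up components that do not vanish at the central face, the least sampling radius which reveals the eigenvalues on every complex is $\max\{2p,\lfloor 2kq/(k+1)\rfloor+1\}$. Recovery of the harmonic part has a topological threshold. On a closed $d$-manifold with generic weights, a neighbourhood of bounded radius determines sparse edge signals completely, for every triangulation and every central edge, if and only if the first Betti number is at most $d$. For $1\le k<d$, the same recovery is possible if the $k$-th Betti number is at most $c_kd^k$, with some $c_k>0$, and impossible if it exceeds $\binom dk$. All lower bounds also hold for the unweighted Laplacian.
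\end{abstract}

\section{Introduction}

Flows in networks and other signals on the $k$-faces of a simplicial complex are analysed by expanding them in eigenvectors of the Hodge Laplacian. These are of three kinds: down (gradient), up (curl), and harmonic. Most sampling results assume that the active frequencies are known, see e.g.\ \cite{BaSa20,ReCh23,Multi26}. Emmrich, Juhnke-Kubitzke and Kunis \cite{EJK23} treat unknown frequencies by applying Prony's method \cite{StPl20} to local aggregations of the signal as in \cite{Ma16}. On a graph, any $2s$ samples determine an $s$-sparse signal if no minor of the eigenvector matrix vanishes \cite[Thm.~3.1]{EJK23}. On a complex, they recover $s$ components of one kind from a neighbourhood of radius $2s-1$, and $p$ down together with $q$ up components from one of radius $2\max\{p,q\}$ \cite[Thms.~4.1 and 4.2]{EJK23}. Harmonic components are excluded, and their paper ends by doubting that these can always be recovered.

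We ask 1) what replaces the condition on minors for $k\ge1$, 2) how small the radii can be, and 3) when one neighbourhood determines the harmonic part. For the first question, Theorem~\ref{thm:rank} gives combinatorial rank bounds which hold for all weights and are attained for almost all weights. As a consequence, under a connectivity assumption and for generic weights, the $2s$ arbitrary samples of the graph case have to be replaced by the order of $s^{1+1/k}$ in the worst case. For the second question, Theorem~\ref{thm:radius} shows that $2s-1$ is optimal for down signals, while the optimal radius for up signals is $\lfloor k(2s-1)/(k+1)\rfloor+1$, which equals $s$ on edges. It also gives the optimal radius for mixed signals with a harmonic part.

Our main result concerns the third question on closed $d$-manifolds. If the $k$-th Betti number $\beta$ exceeds $\binom dk$, then harmonic signals vanish on arbitrarily large neighbourhoods in suitable triangulations, whatever the weights are. Conversely, for generic weights and edge signals, the condition $\beta\le d$ ensures that every single facet of every triangulation determines the harmonic part. The same holds for $k=d-1$ on orientable manifolds. In the other cases we prove it for $\beta\le c_kd^k$, which is the correct order for fixed $k$, and the exact threshold remains open.

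The closest earlier work on minors is by Emmrich \cite{Em23}, who derives their nonvanishing for graphs from the assumption of a large Galois group. We use his argument after computing the Galois groups for generic weights; see also \cite{PPP18} for generic spectral properties of weighted graphs. The result on manifolds combines the rank formula with connectivity theorems of Barnette \cite{Ba73} and Klee \cite{Kl75} and with Gromov's filling argument \cite{Gr10}. We are not aware of earlier answers to the three questions. Section~2 fixes the signal model and discusses two examples, Section~3 treats sampling sets and radii, and Section~4 is devoted to the kernel.

\section{Preliminaries}

Let $\Delta$ be a finite simplicial complex with sets of $j$-faces $\Delta_j$, boundary matrices $\partial_j$, and coboundary operator $\delta=\partial^\top$. We fix $k\ge1$ and put $E=\Delta_k$ and $n=|E|$. For $X\subseteq E$, we write $\R^X$ for the signals supported in $X$ and $V|_X$ for the restriction of a space of signals $V$ to $X$.

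Every face $\eta$ carries a weight $w(\eta)>0$. With $D=\diag(w(\sigma))_{\sigma\in E}$, the \emph{Hodge Laplacian} is $L=L^\DN+L^\UP$, where
\begin{align*}
L^\DN&=\sum_{\pi\in\Delta_{k-1}}w(\pi)^{-2}a_\pi a_\pi^\top, & a_\pi&=D\,\partial_k^\top e_\pi,\\
L^\UP&=\sum_{\tau\in\Delta_{k+1}}w(\tau)^{2}a_\tau a_\tau^\top, & a_\tau&=D^{-1}\partial_{k+1}e_\tau .
\end{align*}
This is the symmetric form of the Laplacian in \cite{HoJo13} for the weights $w^2$, and $w\equiv1$ is the \emph{unweighted} case of \cite{EJK23}. The weights are \emph{generic} if they are algebraically independent over $\Q$, which is true for Lebesgue almost all weights. The space $\cH=\ker L$ of \emph{harmonic} signals is the orthogonal complement of all $a_\pi$ and $a_\tau$. Its dimension is the $k$-th real Betti number $\beta$.

We always have $a_\pi\perp a_\tau$, and two vectors of the same kind are orthogonal exactly when their supports are disjoint. Discard zero vectors and join two vectors if they are not orthogonal. The connected components are called \emph{blocks}. Their spans $V_1,V_2,\ldots$ and $\cH$ form an orthogonal, $L$-invariant decomposition of $\R^E$, and $U=(u_1,\ldots,u_n)$ denotes an orthonormal eigenbasis adapted to it. The rank functions
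\[
r_i(X)=\dim V_i|_X
\]
do not depend on the weights.

As in \cite{EJK23}, two $k$-faces have distance one if they share a $(k-1)$-face, and $N(\sigma,R)$ is the ball of radius $R$ about $\sigma$ in the resulting metric. An \emph{up step} joins two $k$-faces of a common $(k+1)$-face. We call $\Delta$ \emph{up-connected} if $\Delta_{k+1}\ne\emptyset$ and any two $k$-faces are joined by up steps. Then there are just two blocks, with spans $V^\DN$ and $V^\UP$. Here $r^\DN(X)$ is the rank of the columns $X$ of $\partial_k$, and $r^\UP(X)$ is the rank of the rows $X$ of $\partial_{k+1}$.

A signal has \emph{type} $(p,q)$ if
\begin{equation}\label{eq:model}
f=f^0+\sum_{j=1}^{p'}f_j^\DN+\sum_{j=1}^{q'}f_j^\UP,\qquad f^0\in\cH,\quad p'\le p,\quad q'\le q,
\end{equation}
where the \emph{components} $f_j^\DN$ are eigenvectors of $L^\DN$ for distinct nonzero eigenvalues, and likewise for $f_j^\UP$. These eigenvalues are called \emph{active}. The signal is \emph{$s$-sparse} if $p'+q'\le s$. A set $W\subseteq E$ \emph{determines} a class of signals if no two of them agree on $W$.

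\begin{example}[Simplex]\label{ex:simplex}
On the unweighted full simplex with $m\ge k+2$ vertices, we have $L^\DN+L^\UP=mI$. Hence $L^\DN/m$ is the orthogonal projection onto the coboundaries, a space of dimension $\binom{m-1}k$. If any complex contains all $k$-faces on $m$ vertices, its down eigenvectors therefore have rank $\binom{m-1}{k}$ on these $\binom m{k+1}$ faces. Such vanishing minors cannot be removed by a choice of weights.
\end{example}

\begin{example}[Strip]\label{ex:strip}
Consider a subcomplex of the strip with facets $\tau_i=\{i-1,\ldots,i+k\}$, $i\ge1$, which contains $\sigma=\{0,\ldots,k\}$. For $j\ge1$, every $k$-face of $\tau_{j+1}$ has distance at least
\begin{equation}\label{eq:rho}
\varrho(j):=\left\lfloor\frac{kj}{k+1}\right\rfloor+1
\end{equation}
from $\sigma$. Indeed, a path of length $\ell$ passes through $\ell$ shared $(k-1)$-faces. The sum of the vertices is at most $1+\dots+k$ for the first of them and at least $j+\dots+(j+k-1)$ for the last. It changes by at most $k+1$ from one to the next. Thus $k(j-1)\le(k+1)(\ell-1)$, which means $\ell\ge\varrho(j)$.
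\end{example}

\section{Sampling sets and sampling radii}

We first allow arbitrary sets of faces and afterwards restrict the samples to one neighbourhood.

\subsection{Sets of faces determining sparse signals}

The eigenvectors of a single block are in general position within their span. The last step in the following proof is taken from \cite[Thm.~2]{Em23}.

\begin{lemma}\label{lem:galois}
Let $\K\subset\R$ be a field, let $a_1,\ldots,a_m\in\K^n\setminus\{0\}$ have a connected non-orthogonality graph and real span $V$, and let $t_1,\ldots,t_m>0$ be algebraically independent over $\K$. Then the nonzero eigenvalues of $T=\sum_it_ia_ia_i^\top$ are simple. If $V'\subseteq V$ is spanned by eigenvectors for $s$ of them and $Z\subseteq\R^n$ is spanned by vectors in $\K^n$, then
\[
\dim(Z+V')=\min\{\dim Z+s,\ \dim(Z+V)\}.
\]
\end{lemma}

\begin{proof}
Let $\nu=\dim V$. A proper nonzero subspace spanned by some of the $a_i$ admits a further $a_i$ which neither lies in it nor is orthogonal to it, by connectivity. We may thus assume that $a_1,\ldots,a_\nu$ is a basis in which no $a_j$, $j\ge2$, is orthogonal to all its predecessors. Let $G_j$ be the Gram matrix of $a_1,\ldots,a_j$ and
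\[
\chi_j(x)=\det\big(xI-\diag(t_1,\ldots,t_j)G_j\big).
\]
Note that $\chi_j(0)\neq0$. We show by induction that $\chi_j$ has the full symmetric group $\mathfrak S_j$ as Galois group over $\K(t_1,\ldots,t_j)$. We use that the Galois group of a separable specialisation of a monic polynomial embeds, as a permutation group, in the original one \cite[Ch.~VII, \S2]{La02}.

For $j\ge2$, setting $t_j=0$ gives $x\chi_{j-1}$. So the group contains $\mathfrak S_{j-1}$, and it remains to prove irreducibility. By Gauss' lemma and the same specialisation, a proper factorisation has the form $\chi_j=(x-\ell)g$ with $0\ne\ell\in t_j\K[t_1,\ldots,t_j]$. Since $\chi_j$ has degree one in $t_j$, we get $g=\chi_{j-1}$. Comparing traces and determinants yields
\[
t_j\|a_j\|^2=\ell=t_j\det G_j/\det G_{j-1}.
\]
The quotient of determinants is the squared distance of $a_j$ from the span of its predecessors. It is smaller than $\|a_j\|^2$, a contradiction.

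The characteristic polynomial of $T$ on $V$ specialises to $\chi_\nu$. It is therefore separable with Galois group $\mathfrak S_\nu$. This group permutes the eigenlines and fixes a spanning set of $Z$, so $\dim(Z+V')$ depends only on $s$. All eigenvectors together span $(Z+V)/Z$, so some choice of $s$ of them attains the asserted value.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $W\subseteq E$, let $S$ index $s_i$ columns of $U$ in $V_i$ for each $i$, and let $S^0$ index all harmonic columns. For all weights, we have
\begin{align}
\rank U_{W,S}&\le\min_{X\subseteq W}\Big(|W\setminus X|+\sum_i\min\{s_i,r_i(X)\}\Big),\label{eq:rank1}\\
\rank U_{W,S\cup S^0}&\le\min_{W\subseteq Y\subseteq E}\Big(|Y|-\sum_i\max\{0,\,r_i(E)-r_i(E\setminus Y)-s_i\}\Big).\label{eq:rank2}
\end{align}
For generic weights, both are equalities. In this case a square matrix $U_{W,S}$ is regular if and only if $W$ can be partitioned into sets $W_i$ with $r_i(W_i)=|W_i|=s_i$.
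\end{theorem}

\begin{proof}
The rows $W\setminus X$ contribute at most $|W\setminus X|$ to the rank. On the rows $X$, the columns from $V_i$ contribute at most $\min\{s_i,r_i(X)\}$. This proves \eqref{eq:rank1}.

Now let the weights be generic. Let $\K_i$ be the field of real numbers which are algebraic over the field generated by all weights except those of the $(k\pm1)$-faces in block $i$. Lemma~\ref{lem:galois} applies to block $i$ over $\K_i$. The space $\cH$, all $V_j$, and the eigenlines of all other blocks are spanned by vectors over $\K_i$. Starting from $\R^{E\setminus W}+H+\operatorname{span}(u_j)_{j\in S}$ with $H\in\{0,\cH\}$, we apply the lemma to one block after the other and obtain
\begin{equation}\label{eq:J}
\dim\big(H+\operatorname{span}(u_j)_{j\in S}\big)\big|_W=\min_J\Big(\dim(H+V_J)|_W+\sum_{i\notin J}s_i\Big).
\end{equation}
Here $J$ runs over all sets of blocks and $V_J=\sum_{i\in J}V_i$.

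The space $DV_J$ is the column space of a matrix $(D^2P\ \ Q)$, where the integer matrices $P$ and $Q$ belong to the down and up blocks in $J$. In the Laplace expansion of a minor along its columns from $D^2P$, different terms carry different monomials in the weights. Hence a set of rows is independent exactly when it splits into independent rows of $P$ and independent rows of $Q$. Blocks of the same kind have disjoint supports. So $\dim V_J|_W$ is the largest size of a union of sets $W_i\subseteq W$, $i\in J$, with $r_i(W_i)=|W_i|$. By the matroid union theorem \cite[Sec.~11.3]{Ox11}, this size is
\[
\min_{X\subseteq W}\Big(|W\setminus X|+\sum_{i\in J}r_i(X)\Big).
\]
Inserting this into \eqref{eq:J} with $H=0$ gives equality in \eqref{eq:rank1}. The union theorem for the rank functions $\min\{s_i,r_i\}$ gives the partition criterion.

Finally, let $\bar S$ be the complement of $S\cup S^0$. The left kernel of $U_{W,S\cup S^0}$ consists of the combinations of the columns $\bar S$ which vanish outside $W$. Thus
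\[
\rank U_{W,S\cup S^0}=|W|-|\bar S|+\rank U_{E\setminus W,\bar S}.
\]
The set $\bar S$ has $r_i(E)-s_i$ columns in $V_i$, so the claims on \eqref{eq:rank2} follow from those on \eqref{eq:rank1} with $Y=E\setminus X$.
\end{proof}

\begin{corollary}\label{cor:sets}
Let $\Delta$ be up-connected, let the weights be generic, and put $M(t)=((k+2)t)^{1+1/k}$.
\begin{enumerate}[i)]
\item Let $2s\le\min\{r^\DN(E),r^\UP(E)\}$. A set $W$ determines the $s$-sparse signals with $f^0=0$ if and only if $r^\DN(W)\ge2s$ and $r^\UP(W)\ge2s$. This holds whenever $|W|\ge M(2s)$.
\item If $n\ge2M(2s+\beta)$, then the smallest set which determines all $s$-sparse signals has exactly $2s+\beta$ faces.
\end{enumerate}
\end{corollary}

\begin{proof}
We first note that every $X\subseteq E$ satisfies
\begin{equation}\label{eq:size}
|X|\le M(r^\UP(X))\qquad\text{and}\qquad|X|\le M(r^\DN(X)).
\end{equation}
The rows $X$ of $\partial_{k+1}$ are nonzero, so the supports of a column basis of this submatrix cover $X$, and $|X|\le(k+2)r^\UP(X)$. In the same way, the faces in $X$ contain at most $(k+1)r^\DN(X)$ faces of dimension $k-1$. The Loomis--Whitney inequality \cite{LW49}, applied to $X$ as a set of increasing $(k+1)$-tuples, gives $|X|^k\le((k+1)r^\DN(X))^{k+1}$.

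Taking differences shows that $W$ determines the class in i) or ii) exactly when $U_{W,S}$ or $U_{W,S\cup S^0}$, respectively, has full column rank for all $S$ with $|S|=2s$. Thus i) follows from \eqref{eq:J} and \eqref{eq:size}, and ii) requires $|W|\ge2s+\beta$.

To attain this bound, start with $\beta$ faces such that $\cH|_W=\R^W$. We add faces while keeping $(\cH+V^\bullet)|_W=\R^W$ for both $\bullet\in\{\DN,\UP\}$. The faces whose addition does not increase $\dim(\cH+V^\bullet)|_W$ form a set $X$ with $r^\bullet(X)\le|W|$. By \eqref{eq:size}, at most $2M(|W|)$ faces are excluded, so we can continue until $|W|=2s+\beta$. Then every term in \eqref{eq:J} with $H=\cH$ and $|S|=2s$ is at least $2s+\beta$.
\end{proof}

\begin{remark}[Arbitrary samples]
The exponent in i) is optimal. In a large full simplex, let $W$ consist of all $k$-faces on $m$ vertices, with $m$ maximal subject to $\binom{m-1}k<2s$. For fixed $k$, the size of $W$ has order $s^{1+1/k}$. By Example~\ref{ex:simplex}, it fails to determine the $s$-sparse down signals for every choice of weights. For edge signals, these are $\binom{2s}2$ samples.
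\end{remark}

\subsection{Sampling one neighbourhood of minimal radius}

The powers of $L^\UP$ spread more slowly than one unit of distance per step, and the strip is the extremal case.

\begin{lemma}\label{lem:speed}
Two $k$-faces which are joined by $j$ up steps have distance at most $\varrho(j)$.
\end{lemma}

\begin{proof}
Let $\sigma_0,\ldots,\sigma_j$ be the faces visited. Give the vertices of $\sigma_0$ different colours, and in each step let the entering vertex take the colour of the leaving one. One of the $k+1$ colours is exchanged at least $j/(k+1)$ times. Let $\pi_i$ be $\sigma_i$ without its vertex of this colour. Then $\pi_{i-1}\ne\pi_i$ for at most $\varrho(j)-1$ indices $i$, and for these, $\pi_{i-1}\cup\pi_i$ is a $k$-face of $\sigma_{i-1}\cup\sigma_i\in\Delta$. List these faces in order between $\sigma_0$ and $\sigma_j$. Consecutive members of the list share one of the $\pi_i$.
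\end{proof}

We call a radius $R$ \emph{sufficient} for a class of signals if, for every complex and every $\sigma\in E$, the samples on $N(\sigma,R)$ determine the active eigenvalues among those signals of the class whose down and up components do not vanish at $\sigma$. The last condition is the one in \cite[Thm.~4.1]{EJK23}. The reconstruction may use the whole complex and any amount of computation.

\begin{theorem}\label{thm:radius}
Let $p,q\ge1$. Both for unweighted complexes and for complexes with arbitrary weights, the least sufficient radius is
\begin{enumerate}[i)]
\item $\max\{2p,\varrho(2q)\}$ for type $(p,q)$;
\item $2p-1$ for type $(p,0)$ with $f^0=0$, and $\varrho(2q-1)$ for type $(0,q)$ with $f^0=0$;
\item $\max\{2p-1,\varrho(2q-1)\}$ for type $(p,q)$ with $f^0=0$, provided these two numbers differ. If they agree, it is their common value or one more.
\end{enumerate}
\end{theorem}

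\begin{proof}
For $i\ge1$ and the active down eigenvalues $\lambda_j$, we have
\[
\big((L^\DN)^if\big)(\sigma)=\sum_jf_j^\DN(\sigma)\lambda_j^i,
\]
and this value uses only samples in $N(\sigma,i)$. By Lemma~\ref{lem:speed}, the analogous sum for $L^\UP$ uses only $N(\sigma,\varrho(i))$. Prony's method recovers the nodes and coefficients of these sums from $2p$ and $2q$ consecutive values, respectively. This gives sufficiency in i). In ii), the value for $i=0$ is $f(\sigma)$, which saves one power. In iii), the value for $i=0$ of one sum is known as soon as the other sum has been recovered. So both $\max\{2p,\varrho(2q-1)\}$ and $\max\{2p-1,\varrho(2q)\}$ are sufficient, and we note that $\varrho(2q)\le\varrho(2q-1)+1$.

For the lower bounds we give unweighted examples. Each is a signal $h$ with $2p$ down components or with $2q$ up components, none vanishing at $\sigma$, whose support has distance at least $R$ from $\sigma$. Let $f$ consist of the harmonic part and half of the components of $h$. Then $f$ and $f-h$ have disjoint sets of active eigenvalues and agree on $N(\sigma,R-1)$. Recall that a symmetric tridiagonal matrix with nonzero off-diagonal entries has simple eigenvalues, and that its eigenvectors have nonzero first and last entries.

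\emph{Down signals, $R=2p-1$.} Take the complex with facets $\{i,\ldots,i+k\}$, $0\le i<2p$. Here $L^\DN$ is such a tridiagonal matrix and is positive definite. Let $\sigma$ be the first facet and $h$ the indicator of the last one.

\emph{Down signals with harmonic part, $R=2p$.} For $k=1$, take a cyclically oriented circle with $4p$ edges. Then $L^\DN$ is the circulant with eigenvalues $2-2\cos(\pi j/(2p))$, $0\le j\le2p$. Let $h$ be the indicator of the edge opposite to $\sigma$. Its projection to the $j$-th eigenspace has at $\sigma$ a nonzero multiple of $\cos(\pi j)$ as its value. For $k\ge2$, take the join of this circle with the boundary of a $(k-1)$-simplex, and let $z$ be the fundamental cycle of that boundary. The map $x\mapsto x*z$ intertwines the two down Laplacians. So $h*z$ and any $k$-face containing the edge $\sigma$ have the required properties.

\emph{Up signals, $R=\varrho(2q-1)$.} Take the strip with facets $\tau_1,\ldots,\tau_{2q}$ and $\sigma$ as in Example~\ref{ex:strip}. The matrix $\partial_{k+1}^\top\partial_{k+1}$ is tridiagonal with diagonal $k+2$ and off-diagonal entries $\pm1$. Its orthonormal eigenvectors $y_j$ give the up eigenvectors $\partial y_j$, with $(\partial y_j)(\sigma)=\pm y_j(1)\ne0$. Take $h=\partial\tau_{2q}=\sum_jy_j(2q)\,\partial y_j$.

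\emph{Up signals with harmonic part, $R=\varrho(2q)$.} Add the proper faces of $\tau_{2q+1}$ to this strip and take $h=\partial\tau_{2q+1}$. This is a cycle, so it has no down component, and $\langle h,\partial y_j\rangle=\pm y_j(2q)\ne0$ for all $j$.
\end{proof}

\begin{remark}[Sampling effort]
For edge signals, the radius $2\max\{p,q\}$ of \cite[Thm.~4.2]{EJK23} becomes $\max\{2p,q+1\}$, even in the presence of a harmonic part. The gain comes from locating the faces which the method reads and does not reduce their number. The examples show that no other method works with a smaller radius.
\end{remark}

\section{Recovery of the kernel on manifolds}

Theorem~\ref{thm:radius} does not identify the harmonic part. In general it can be invisible, as on a long path attached to a circle. We therefore let $\Delta$ be a \emph{closed $d$-manifold}, by which we mean a connected complex whose vertex links are piecewise linear $(d-1)$-spheres, and we let $1\le k\le d-1$. Such a complex is up-connected. We write $F_k$ for the set of $k$-faces of a facet $F$ and begin with the obstruction.

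\begin{theorem}\label{thm:hide}
For every $R$, there are a subdivision of $\Delta$ and a $k$-face $\sigma$ of it such that, for all weights,
\[
\dim\cH|_{N(\sigma,R)}\le\binom dk .
\]
In particular, if $\beta>\binom dk$, then a nonzero harmonic signal vanishes on $N(\sigma,R)$.
\end{theorem}

\begin{proof}
Let $F=\{x_0,\ldots,x_d\}$ be a facet. For $i=0,1,\ldots$, perform a stellar subdivision of $\{x_i,\ldots,x_{i+d}\}$ with new vertex $x_{i+d+1}$. This replaces $F$ by a ball $K$ with the same boundary. A new vertex $x_j$ is adjacent only to vertices $x_l$ with $|j-l|\le d+1$. After sufficiently many steps, $K$ therefore contains a neighbourhood $N(\sigma,R)$.

For $h\in\cH$, the cochain $\omega=D^{-1}h$ is a cocycle. It is a coboundary on $K$ and hence on $\partial K=\partial F$. By Example~\ref{ex:simplex}, its restriction to $\partial K$ lies in a space of dimension $\binom dk$. It remains to show that $h$ vanishes on $K$ if it vanishes on $\partial K$. Since $H^k(K,\partial K)=0$, there is then a cochain $\alpha$ supported on interior faces of $K$ such that $\delta\alpha$ equals $\omega$ on $K$ and zero elsewhere. As $h$ is orthogonal to all $a_\pi$, we get $0=\langle h,D\delta\alpha\rangle=\sum_{\eta\in K_k}h(\eta)^2$.
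\end{proof}

Sparsity within the kernel does not avoid this obstruction, since any $\binom dk+1$ vectors of any basis of $\cH$ are dependent on $N(\sigma,R)$. For the converse we need two lemmata. The first combines the connectivity theorems in \cite{Ba73,Kl75} with the relation between graph and matroid connectivity in \cite{Cu81}, and we include the short proofs. The \emph{dual graph} has the facets as vertices and the $(d-1)$-faces as edges. The rank $r(X)$ of a set of edges is the size of a largest forest in it.

\begin{lemma}\label{lem:graph}
Let $G$ be the graph or the dual graph of a closed $d$-manifold, $d\ge2$. If its edges are partitioned into $X$ and $Y$, then
\[
r(X)+r(Y)-r(X\cup Y)\ge\min\{d,r(X),r(Y)\}.
\]
\end{lemma}

\begin{proof}
We first show that an inclusion-minimal separating vertex set $C$ has at least $d+1$ elements. Each element of $C$ has neighbours in two components of $G-C$. In the graph of $\Delta$, the set $C\setminus\{v\}$ therefore separates the link of $v\in C$, and the claim follows by induction on the dimension, starting from circles.

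In the dual graph, let $F\in C$, and for $v\in F$ let $F^v$ be the other facet containing $F\setminus\{v\}$. The facets other than $F$ which contain $F\setminus\{u,v\}$ form a path $P_{uv}$ from $F^u$ to $F^v$. Its inner facets meet $F$ exactly in $F\setminus\{u,v\}$. Any two neighbours $F^a,F^b$ are thus joined by $d+1$ internally disjoint paths: the one through $F$, the path $P_{ab}$, and the paths $P_{av}P_{vb}$ for $v\ne a,b$. Hence $|C|\ge d+1$.

Now let $V$ be the vertex set of $G$. Form a bipartite multigraph whose nodes are the components of $(V,X)$ and of $(V,Y)$, and in which each $v\in V$ is an edge between the two components containing it. This multigraph is connected, and $\kappa=r(X)+r(Y)-r(X\cup Y)$ is the number of its edges outside a spanning tree. If one side has a single node, then $\kappa$ equals $r(X)$ or $r(Y)$. Otherwise the tree is not a star, so it has an edge whose removal leaves two subtrees containing an edge each. Adjacent vertices of $G$ share a node. Hence this edge and the $\kappa$ edges outside the tree form a separating vertex set of $G$, and $\kappa\ge d$.
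\end{proof}

The second lemma adapts the filling argument behind Gromov's overlap theorem \cite{Gr10}, see also \cite{DKW18}. We put
\[
m=d+1-k,\qquad \mu=\frac{m^{k+1}}{((k+1)!)^2}.
\]

\begin{lemma}\label{lem:dense}
If a $k$-cocycle $\omega$ on a closed $d$-manifold is not a coboundary, then some facet contains at least $\mu$ faces of its support.
\end{lemma}

\begin{proof}
Suppose that every facet contains fewer. We view cochains as alternating functions of vertices and write $|\cdot|$ for the number of faces in the support. A $j$-cocycle $\gamma$, $j\ge1$, on a simplex with at least $m$ vertices is the coboundary of $\alpha=\gamma(v,\cdot)$ for each vertex $v$. By averaging, some $v$ gives $|\alpha|\le(j+1)|\gamma|/m$.

Let $\Sigma$ be the complex of chains $G_0\supsetneq\dots\supsetneq G_i$ of faces with at least $m$ vertices. For each chain we define a $(k-i)$-cochain on $G_i$ recursively by
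\[
\gamma_{G_0}=\omega|_{G_0},\qquad
\gamma_{G_0\ldots G_i}=\sum_{l=0}^i(-1)^l\alpha_{G_0\ldots\widehat{G_l}\ldots G_i}\big|_{G_i},
\]
where $\alpha_{G_0\ldots G_i}$, for $i<k$, is a primitive of $\gamma_{G_0\ldots G_i}$ chosen as above. Each $\gamma$ is a cocycle because the terms of $\delta\gamma$ cancel in pairs. Multiplying the bounds gives
\[
|\gamma_{G_0\ldots G_k}|<\mu\prod_{i=0}^{k-1}\frac{(i+2)(k-i+1)}m=m .
\]
A $0$-cocycle on a simplex is constant, so all $\gamma_{G_0\ldots G_k}$ vanish.

Choose a vertex $\varphi G$ in every face $G$ and define cochains on $\Sigma$ by
\begin{align*}
\zeta_i(G_0,\ldots,G_k)&=\gamma_{G_0\ldots G_i}(\varphi G_i,\ldots,\varphi G_k), &&0\le i\le k,\\
\xi_i(G_0,\ldots,G_{k-1})&=\alpha_{G_0\ldots G_i}(\varphi G_i,\ldots,\varphi G_{k-1}), &&0\le i<k.
\end{align*}
In $\delta\xi_i(G_0,\ldots,G_k)$, the terms omitting some $G_l$ with $l\le i$ add up to $\zeta_{i+1}+c$, where $c=(-1)^i\alpha_{G_0\ldots G_i}(\varphi G_{i+1},\ldots,\varphi G_k)$. The other terms add up to $(-1)^i\zeta_i-c$. Hence $\delta\xi_i=\zeta_{i+1}+(-1)^i\zeta_i$. Since $\zeta_k=0$, the pullback $\varphi^*\omega=\zeta_0$ is a coboundary.

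On the other hand, $\Sigma$ is the barycentrically subdivided $k$-skeleton of the dual cell decomposition, and the simplicial map $\varphi\colon\Sigma\to\Delta$ is homotopic to the inclusion. So $\varphi^*$ is injective on $k$-th cohomology, and $\omega$ is a coboundary.
\end{proof}

\begin{theorem}\label{thm:kernel}
Let $\Delta$ be a closed $d$-manifold with generic weights and put
\[
\theta=\begin{cases}d,&\text{if $k=1$, or if $k=d-1$ and $\Delta$ is orientable},\\
\lceil\mu/(d+1)\rceil,&\text{otherwise}.\end{cases}
\]
Then every facet $F$ satisfies $\dim\cH|_{F_k}\ge\min\{\beta,\theta\}$.
\end{theorem}

\begin{proof}
For a partition of $E$ into $X$ and $Y$ and $\bullet\in\{\DN,\UP\}$, let
\[
c^\bullet(Y)=r^\bullet(E)-r^\bullet(X),\qquad \kappa^\bullet=r^\bullet(X)+r^\bullet(Y)-r^\bullet(E).
\]
Thus $c^\DN(Y)$ and $c^\UP(Y)$ are the dimensions of the spaces of coboundaries and boundaries supported in $Y$. By Theorem~\ref{thm:rank} with $S=\emptyset$, the dimension in question is the minimum of
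\[
\Phi(Y)=|Y|-c^\DN(Y)-c^\UP(Y)=\beta+r^\DN(X)+r^\UP(X)-|X|
\]
over $Y\supseteq F_k$. We assume $\Phi(Y)<\beta$ and prove $\Phi(Y)\ge\theta$.

The cycles and the cocycles supported in $X$ form spaces of dimensions $|X|-r^\DN(X)$ and $|X|-r^\UP(X)$. These add up to more than $|X|$, so the two spaces are not orthogonal. Hence $X$ supports a nonzero cycle $z$ and a cocycle $\omega$ which is not a coboundary. Moreover, boundaries are cycles and coboundaries are cocycles, so $c^\UP(Y)\le|Y|-r^\DN(Y)$ and $c^\DN(Y)\le|Y|-r^\UP(Y)$. This gives
\begin{equation}\label{eq:kappa}
\Phi(Y)\ge\kappa^\UP\qquad\text{and}\qquad\Phi(Y)\ge\kappa^\DN=\dim\big(\partial\R^X\cap\partial\R^Y\big).
\end{equation}

\emph{Case $k=1$.} Here $r^\DN$ is the rank in the graph of $\Delta$, and $r^\DN(Y)\ge r^\DN(F_1)=d$. On some facet, $\omega$ is the gradient of a nonconstant function. Its support connects all $d+1$ vertices of this facet, so $r^\DN(X)\ge d$. Lemma~\ref{lem:graph} yields $\kappa^\DN\ge d$.

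\emph{Case $k=d-1$ with $\Delta$ orientable.} Here $r^\UP$ is the rank in the dual graph, and $F_k$ is a star with $d+1$ edges. Let $\eta$ lie in the support of $z$. For each of its $d$ vertices $v$, the support contains a face $\eta_v\ne\eta$ with $\eta\setminus\{v\}\subset\eta_v$. At least one of the two facets containing $\eta_v$ avoids $v$, and it thus contains no $\eta_u$ with $u\ne v$. So the rows $\eta_v$ of $\partial_d$ are independent and $r^\UP(X)\ge d$. Lemma~\ref{lem:graph} yields $\kappa^\UP\ge d$.

\emph{Remaining cases with $d\le2k$.} We have $m\le k+1$ and $(k+1)^{k+1}\le((k+1)!)^2$, so $\theta=1$. By up-connectedness, some $(k+1)$-face $\tau$ has faces in both $X$ and $Y$. The boundary of the part of $\partial\tau$ in $X$ is a nonzero element of the intersection in \eqref{eq:kappa}.

\emph{Case $k\ge2$ and $d\ge2k+1$.} Let $b=\binom{d+1}{k+1}$. Then $\mu\le b/(k+1)!\le b/6$ and $\binom dk\le b/2$. By Lemma~\ref{lem:dense}, we can walk in the dual graph from $F$ to a first facet $F'$ containing at least $\mu$ faces of $X$. The last step exchanges only $\binom dk$ faces. So $X'=X\cap F'_k$ and $Y'=Y\cap F'_k$ satisfy
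\[
|X'|\ge\mu,\qquad |Y'|\ge b-\mu-\binom dk\ge\frac b3 .
\]
Let $P$ be the projection of Example~\ref{ex:simplex} for the simplex $F'$. Its principal submatrix $A=P_{X',X'}$ has rank $r^\DN(X')$, and its eigenvalue $1$ has multiplicity $r^\DN(F'_k)-r^\DN(Y')$. The number of eigenvalues of $A$ in $(0,1)$ is therefore $\dim(\partial\R^{X'}\cap\partial\R^{Y'})\le\kappa^\DN$. Since $P^2=P$, we obtain
\[
\frac{\kappa^\DN}4\ge\operatorname{tr}(A-A^2)=\sum_{\eta\in X',\,\eta'\in Y'}P_{\eta,\eta'}^2=\frac{e(X',Y')}{(d+1)^2},
\]
where $e(X',Y')$ counts the edges between $X'$ and $Y'$ in the Johnson graph on $F'_k$. The smallest positive Laplacian eigenvalue of this graph is $d+1$ \cite{BH12}, so $e(X',Y')\ge(d+1)|X'||Y'|/b$. Altogether $\kappa^\DN\ge4\mu/(3(d+1))$, and the integer $\kappa^\DN$ is at least $\theta$.
\end{proof}

\begin{corollary}\label{cor:full}
Let $\Delta$ be a closed $d$-manifold with generic weights and $\beta\le\theta$, and let $p,q\ge1$. For every $\sigma\in E$, the neighbourhood of $\sigma$ with radius
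\[
\max\big\{2p,\ \varrho(2q),\ \min\{k,d-k\}\big\}
\]
determines all signals of type $(p,q)$, including their harmonic part.

For $k=1$, and for $k=d-1$ in the orientable case, a radius which does this for all generically weighted triangulations of a given manifold and all $\sigma$ exists if and only if $\beta\le d$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:galois} and Theorem~\ref{thm:rank}, the nonzero eigenvalues of $L^\DN$ and $L^\UP$ are simple and their eigenvectors have no zeros. The proof of Theorem~\ref{thm:radius} gives the active eigenvalues and the values of the components at $\sigma$, and hence the components themselves. Subtracting them gives $f^0$ on the neighbourhood. Choose a facet $F\supset\sigma$ and a vertex $v\in\sigma$. On $F$, the cocycle $D^{-1}f^0$ is determined by its values on the faces containing $v$, and these have distance at most $\min\{k,d-k\}$ from $\sigma$. By Theorem~\ref{thm:kernel}, this determines $f^0$. The converse is Theorem~\ref{thm:hide}.
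\end{proof}

\begin{remark}[Unweighted surfaces]
On a triangulated torus with arbitrary weights, two independent harmonic cocycles integrate to a periodic straight-line embedding with nondegenerate triangles \cite{CdV91,GGT06}. So a single triangle determines the harmonic part without any genericity assumption. Together with Theorem~\ref{thm:hide}, this settles the unweighted case for closed orientable surfaces: a bounded radius determines harmonic edge signals on all triangulations and about all edges exactly when the genus is at most one.
\end{remark}

\begin{remark}[The remaining gap]
Since $m\ge2(d+1)/(k+2)$, we have $\theta\ge c_kd^k$ with a constant $c_k>0$. Theorems~\ref{thm:hide} and~\ref{thm:kernel} thus match up to a factor depending only on $k$, and they match exactly for all $1\le k<d$ on orientable manifolds of dimension at most three. We do not know whether $\theta$ can always be replaced by $\binom dk$.
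\end{remark}

\end{document}
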